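Claude

*Autonomous unpublished manuscript*

UDC 519.6

# A STRETCHED-EXPONENTIAL LOWER BOUND FOR RANDOMIZED METHODS ON SMOOTH NONLINEAR EQUATIONS WITH POLYNOMIAL CONDITION NUMBER

We study the cost of solving $F(x)=0$, where $F$ is a $C^\infty$ map of $R^n$ whose Jacobian has all singular values in $[\mu,L]$ at every point. The Jacobian need not be symmetric, and no bound on higher derivatives is assumed. We prove that, for large $n$ and $L/\mu=n^C$, every randomized method that halves the residual of all such equations with probability $2/3$ needs at least $2^{cn^{1/3}}$ evaluations. Here $c$ and $C$ are absolute constants. The bound holds even if each evaluation is exact and returns all derivatives of $F$. Hence no conjugate gradient method, derivative-free or not, solves this class with a number of evaluations polynomial in the dimension and the condition number.

**1. Introduction.** Consider the system of nonlinear equations

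$$F(x)=0,\quad x\in R^n, \tag{1.1}$$

under the following condition.

**Assumption 1.1.** *The map $F\colon R^n\to R^n$ is of class $C^\infty$, and the singular values of $DF(x)$ lie in $[\mu,L]$ for all $x$, where $0<\mu\le L$.*

We write $\kappa=L/\mu$. By Hadamard's theorem [11], such a map is a diffeomorphism and

$$\mu\|x-x'\|\le\|F(x)-F(x')\|\le L\|x-x'\|.$$

Thus (1.1) has exactly one solution, and $\|F\|^2$ has no other stationary point.

Zhou [16] proved global convergence of a hybrid HS and PRP conjugate gradient method for functions with a Lipschitz gradient, and R-linear convergence at a nondegenerate minimizer. He closed by asking how such methods, or linear conjugate gradient methods, could be made fully derivative-free for large systems of equations. Assumption 1.1 is the natural analogue of his hypotheses: it bounds the Jacobian and its inverse, and nothing else.

Derivative-free methods for (1.1) have been widely studied; see, for example, [8, 9]. Their cost is under control when more is known about $F$. If the Jacobian is $M$-Lipschitz, a damped Newton method halves the residual in $O(1+M\|F(0)\|/\mu^2)$ steps [12]. If the Jacobian is symmetric, Su, Zhang and Zhao [13] obtain a dimension-free bound without any modulus of continuity of the Jacobian.

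Several lower bounds are also known. Dereziński, Epperly and Meyer [3] show that randomized methods without access to the transpose need $n/2$ products even for orthogonal linear systems. Yudin and Gasnikov [15] give lower bounds for Gauss–Newton type methods. Exponential bounds hold for Brouwer fixed points [1, 4] and for a single nonsmooth function [7]. None of these works gives a superpolynomial bound for square systems with a uniformly nonsingular Jacobian.

The purpose of this paper is to prove such a bound. A *local method* knows $n,\mu,L$ and chooses query points adaptively, possibly at random. At each query it receives the germ of $F$, which includes the exact value and all derivatives. Its memory and arithmetic are unrestricted, and the point it returns counts as a query.

**Theorem 1.1.** *There exist absolute constants $c,C>0$ with the following property. Let $n\ge C$ and $\kappa\ge C$. Suppose that, for every $F$ satisfying Assumption 1.1, a randomized local method returns with probability at least $2/3$ a point $x$ with $\|F(x)\|\le\frac12\|F(0)\|$. Then its worst-case number of queries is at least*

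$$2^{\,c\min\{n^{1/3},\,\kappa^{c}\}}.$$

*In particular, it is at least $2^{cn^{1/3}}$ when $\kappa\ge n^C$.*

The idea is as follows. The unknowns are divided into blocks on $k$ geometric scales. At the points that a method can find, the coarsest block is mapped close to a skeleton $\Sigma$ of the integer lattice, and the target is far from $\Sigma$. This is enforced by *walls*. A wall steers its block with a hard Brouwer map. It remains invertible because it records its move in the free space around $\Sigma$ in a finer block. If that finer block is not near $\Sigma$, the wall also applies a secret random shift. To learn the shift, a method must therefore defeat the finer scales first. Each block has two walls in series, and the finer scales receive fresh secrets behind the first wall. So the work doubles with every scale.

The main difficulty is that $k$ maps of polynomial distortion usually compose to a map of exponential distortion. We pass perturbations between scales with gain almost exactly one, and we switch the secrets in an order that lets this fail on at most two consecutive scales.

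The only external lower bound we use is that of Babichenko [1]. Recording a move in a second block is the shear trick that goes back to Klee [6]. Lemma 2.2 is a standard estimate of Kashin type [5], and we use the extension formula of McShane [10]. Revealing one secret per query follows the arguments of [2, 14].

Section 2 constructs the building blocks and Section 3 the hard equations. Section 4 bounds their condition number. Section 5 proves Theorem 1.1.

**2. Building blocks.** We start from the following result.

**Lemma 2.1** ([1]; see [4] for the deterministic case)**.** *There exist absolute constants $\epsilon_0,\lambda_0,c_0>0$ such that the following holds for large $D$. Suppose that a randomized algorithm finds, for every map $H_0\colon[0,1]^D\to[0,1]^D$ that is $\lambda_0$-Lipschitz in the maximum norm, a point $p$ with $\|H_0(p)-p\|_\infty\le\epsilon_0$ with probability at least $1/2$. Then it needs at least $2^{c_0D}$ values of $H_0$.*

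Let $k$ be a large integer. Set

$$D=\lceil 2k/c_0\rceil,\qquad d_h=2D(k+1-h)\quad(0\le h\le k),\qquad d=d_0,$$

and let $m$ be the least multiple of $90$ with $m\ge20d$. Thus $m$ is of order $k^2$. We also use the parameters

$$\delta=m^{-C_1},\qquad \eta=\delta^{C_2},\qquad \tau=\eta^2,\qquad\omega=\eta^3,\qquad\theta=\eta^4.$$

Three kinds of bounds occur:

- $u\lesssim v$ means $u\le m^{C}v$, with $C$ independent of $C_1$ and $C_2$;
- $P$ denotes a power of $1/\delta$ whose exponent is independent of $C_2$;
- $\Lambda$ denotes a fixed power of $1/\eta$, so that $\Lambda=k^{O(1)}$.

Only finitely many such bounds are used. We take first $C_1$ and then $C_2$ to be large absolute constants. A *cutoff* is a smooth function with values in $[0,1]$, obtained by mollifying a function of a Lipschitz quantity. "Near a point" means on some neighborhood of it.

Fix $H_0$ as in Lemma 2.1 and extend it to $R^D$ by projecting onto the cube. Take the Freudenthal triangulation of mesh $\epsilon_0/(10\lambda_0)$, with hat functions $l_v$. Let $\psi_v$ be a mollification of $\max\{l_v-1/(2D+2),0\}$ with support in $\{l_v>0\}$. Then $\sum_v\psi_v\ge1/2$, and

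$$H=\sum_v\psi_vH_0(v)\Big/\sum_v\psi_v$$

is a smooth map into $[0,1]^D$ with $\|DH\|\lesssim1$ and $\|H-H_0\|_\infty\le\epsilon_0/10$. Its germ at any point is determined by at most $D+1$ values of $H_0$. Put $\operatorname{res}(p)=\|H(p)-p\|_\infty$. If $\operatorname{res}(p)\le3\epsilon_0/4$, the projection of $p$ onto the cube solves the problem in Lemma 2.1.

**Lemma 2.2.** *There exist an absolute constant $C_0\ge1$ and an $m\times d$ matrix $R$ with orthonormal columns such that $\|v\|\le C_0\|(Rv)_J\|$ for every $v$ and every set $J$ of at least $m/10$ coordinates.*

**Proof.** Let $G$ be a standard Gaussian $m\times d$ matrix. With probability tending to one, $\|G\|\le3\sqrt m$. For a unit vector $v$ and $|J|=m/10$, the probability that $\|(Gv)_J\|\le2t\sqrt m$ is at most $(Ct)^{m/10}$. Take a union bound over all $J$ and over a $(t/3)$-net of the unit sphere with at most $(9/t)^{m/20}$ points. For a small absolute $t$, we obtain a matrix with

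$$\|(Gv)_J\|\ge t\sqrt m\,\|v\|\ge\frac t3\|Gv\|$$

for all $v$ and $J$. Let the columns of $R$ be an orthonormal basis of its range.

Lemma 2.2 is proved.

For $j\le d$ we identify $R^j$ with the first $j$ coordinates of $R^d$. Let

$$\Sigma=\{z\in R^m\mid z\text{ has at most }4m/9\text{ noninteger coordinates}\}.$$

The next lemma provides coordinates for the free space around $\Sigma$.

**Lemma 2.3.** *There exist an absolute constant $\rho>0$ and a smooth map $\xi$ from $U=\{z\mid\operatorname{dist}(z,\Sigma)<4\rho\}$ to $R^d$ such that*

$$D\xi(z)R=I,\qquad\|D\xi(z)\|\lesssim1,\qquad\|\xi(z)\|\lesssim\operatorname{dist}(z,\Sigma)+\delta^5. \tag{2.1}$$

**Proof.** Let $\Pi=I-RR^T$. Two points $s,s_0\in\Sigma$ at distance less than $1$ agree in at least $m/9$ coordinates. By Lemma 2.2,

$$\|R^T(s-s_0)\|\le C_0\|\Pi(s-s_0)\|.$$

For $z$ close to $\Sigma$, put

$$\hat\xi_i(z)=\inf\big\{(R^T(z-s))_i+2C_0\|\Pi(z-s)\|\ \big|\ s\in\Sigma,\ \|z-s\|<1/3\big\}.$$

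Let $s_0$ be a point of $\Sigma$ nearest to $z$, and let $r=\|z-s_0\|$. The expression in braces is at most $(1+2C_0)r$ for $s=s_0$. For every $s$, it is at least $C_0\|\Pi(s-s_0)\|-(1+2C_0)r$. Hence $|\hat\xi_i(z)|\le(1+2C_0)r$, and only points $s$ within $O(r)$ of $z$ matter.

If $r$ is below an absolute constant, the infimum is therefore locally taken over a fixed set. So $\hat\xi_i$ is locally $(1+2C_0)$-Lipschitz, and $\hat\xi(z+Rv)=\hat\xi(z)+v$ for small $v$. Mollification at radius $\delta^5$ gives $\xi$.

Lemma 2.3 is proved.

Let $\xi^j$ consist of the first $j$ components of $\xi$, and put $\pi_j(z)=z-R\xi^j(z)$. For $r\le\rho/4$, define

$$T_j(r)=\{z\in U\mid\operatorname{dist}(\pi_j(z),\Sigma)\le\rho/4,\ \|\xi^j(z)\|\le r\}.$$

Let $T_j^+(r)$ be the same set with both bounds doubled. By (2.1), $T_j^+(r)$ is a disjoint union of discs $\{\pi+Rv\mid v\in R^j,\ \|v\|\le2r\}$. On each disc, $\pi_j=\pi$ and $\xi^j=v$.

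Choose a smooth $f$ with $f(t)=\theta t$ for $t\le r$, $f(t)=t$ for $t\ge1.9r$, and $\theta\le f'\le3$. Choose a cutoff $\psi(\pi)$ that equals $1$ if $\operatorname{dist}(\pi,\Sigma)\le\rho/4$ and $0$ if this distance is at least $0.4\rho$. On each disc, apply

$$v\mapsto(1-\psi)v+\psi f(\|v\|)\frac v{\|v\|},$$

and leave all other points fixed. This defines a diffeomorphism $K_{j,r}$ that preserves the discs and multiplies $\xi^j$ by $\theta$ on $T_j(r)$. Moreover,

$$\|DK_{j,r}\|\le P,\qquad\|DK_{j,r}^{-1}\|\le P/\theta,\qquad\|DK_{j,r}^{-1}Rv\|\le\|v\|/\theta\quad(v\in R^j), \tag{2.2}$$

and $DK_{j,r}^{-1}$ preserves the subspace $\{Rv\mid v\in R^j\}$.

We fix three more objects.

- $\chi$ is a cutoff that equals $1$ if $\operatorname{dist}(z,\Sigma)\le\rho$ and $0$ if $\operatorname{dist}(z,\Sigma)\ge2\rho$, with $\|\nabla\chi\|\le2/\rho$.
- $S(z)$ has components $\chi(z)\operatorname{sat}(\xi_i(z))$. Here $\operatorname{sat}$ is smooth, 1-Lipschitz, bounded by $5\tau$, and equal to the identity on $[-4\tau,4\tau]$. Thus $\|S\|\le P\tau$ and $\|DS\|\le P$. We write $S^j$ for the first $j$ components.
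- $c$ is a diffeomorphism of the line with $c(t+1)=c(t)+1$, with $|c(t)|\le\delta^5$ for $|t|\le\frac12-\delta^{12}$, and with $1/P\le c'\le P$. It acts on $R^m$ coordinatewise.

Put $\Theta_h=K_{d_h,\rho/4}\circ c$.

For $x\in R^m$, arrange the numbers $\operatorname{dist}(x_i,\mathbb Z+\frac12)$ in increasing order. Let $\gamma_1(x)$ be the one in position $2m/3$, and $\gamma_2(x)$ the one in position $4m/9$. Both functions are 1-Lipschitz.

Fix a scale $a\in\{\delta,\delta^7\}$ and put $\alpha_i=a\delta^{2i}$, $\beta_i=a\delta^{2i+1}$ for $i=1,2$. Call $p\in[-1,2]^D$ *$i$-bad for $x$* if $\gamma_i(x+\alpha_iRp)\le\beta_i$ and, in the case $i=2$, also $\gamma_1(x)>\beta_1$.

**Lemma 2.4.** *There exist smooth maps $b_i\colon R^m\to R^D$ with $\|Db_i\|\lesssim1/\alpha_i$ such that $\|b_i(x)-p\|\lesssim\delta$ whenever $p$ is $i$-bad for $x$.*

**Proof.** Let $p$ be $i$-bad for $x$, and let $p'$ be $i$-bad for $x'$. We claim that

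$$\|p-p'\|\le C_0\big(\|x-x'\|+2\beta_i\sqrt m\big)/\alpha_i. \tag{2.3}$$

This is clear if $\|x-x'\|\ge3\alpha_i\sqrt D$. Otherwise, consider the two sets of coordinates in which $x+\alpha_iRp$ and $x'+\alpha_iRp'$ are within $\beta_i$ of a half-integer.

For $i=1$, they share at least $m/3$ elements. For $i=2$, both lie in the set of coordinates in which $x$ is within $\beta_1$ of a half-integer. That set has fewer than $2m/3$ elements, so they share at least $2m/9$. In the shared coordinates the half-integers coincide, and Lemma 2.2 gives (2.3).

Define the $j$th component of $b_i(x)$ as the smaller of $2$ and

$$\inf\{p'_j+C_0\|x-x'\|/\alpha_i\mid p'\text{ is }i\text{-bad for }x'\},$$

and mollify at radius $\beta_i$. The assertion follows from (2.3).

Lemma 2.4 is proved.

A *wall* is specified by a scale $a$, a shift $\sigma\in[0,a]^m$ and two disjoint sets $I_1,I_2\subset\{1,\dots,d\}$ of size $D$. Let $\lambda=\rho/(100\sqrt m)$. Let $t(z)$ be a cutoff that equals $0$ if $\operatorname{dist}(z,\Sigma)\le\delta^3$ and $1$ if $\operatorname{dist}(z,\Sigma)\ge2\delta^3$. Given a *gate* $g(x)\in[0,1]$, the wall acts on a pair $(x,z)$ first by

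$$x:=x+g(x)t(z)\sigma, \tag{2.4}$$

and then, for $i=1,2$ in turn, by

$$z:=z+g(x)\lambda\chi(z)R_{I_i}H(b_i(x)),\qquad x:=x+g(x)\alpha_iR\big[\chi(z)\xi_{I_i}(z)/\lambda\big]. \tag{2.5}$$

Here $R_{I_i}$ and $\xi_{I_i}$ are the columns and components indexed by $I_i$, and the bracket is a vector of $R^D$. The total displacement of $x$ is $\lesssim a$.

The *failure set* of the wall is $Z=Z^\sigma\cup Z^H$, where $Z^\sigma=\{x\mid\gamma_2(x+\sigma)\le a\delta\}$. The set $Z^H$ consists of those $x$ for which, for some $t\in[0,1]$, one of the two points

$$b_1(x+t\sigma),\qquad b_2\big(x+t\sigma+\alpha_1RH(b_1(x+t\sigma))\big) \tag{2.6}$$

has $\operatorname{res}\le\epsilon_0/2$.

**Lemma 2.5.** *Suppose that $x\notin Z$ and that the gate equals $1$ throughout (2.4), (2.5). Then, for every $z$, the final value of $x$ satisfies $\gamma_2(x)>a\delta^5$.*

**Proof.** If $t(z)=1$, then $\gamma_2>a\delta$ after (2.4), and (2.5) moves $x$ by $\lesssim a\delta^2$. This proves the assertion in that case.

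Let $t(z)<1$. Then $\operatorname{dist}(z,\Sigma)<2\delta^3$, and $\chi(z)=1$ throughout. Let $x_0=x+t(z)\sigma$, and let $x_i=x_{i-1}+\alpha_iRp_i$ be the result of stage $i$. By (2.1),

$$\|p_i-H(b_i(x_{i-1}))\|\lesssim\delta^3.$$

If $\gamma_1(x_1)\le\beta_1$, then $p_1$ is 1-bad for $x_0$. Lemma 2.4 gives $\operatorname{res}(b_1(x_0))\lesssim\delta$, contrary to $x\notin Z^H$. Thus $\gamma_1(x_1)>\beta_1$.

If now $\gamma_2(x_2)\le\beta_2$, then $p_2$ is 2-bad for $x_1$, and so $\operatorname{res}(b_2(x_1))\lesssim\delta$. The point $b_2(x_1)$ differs from the second point in (2.6) by $\lesssim\delta^3\alpha_1/\alpha_2=\delta$. This again contradicts $x\notin Z^H$.

Lemma 2.5 is proved.

Let $u^\sigma$ be a cutoff, depending only on $\sigma$, that equals $1$ near $Z^\sigma$ and is supported in $\{\gamma_2(x+\sigma)\le2a\delta\}$. Let $u^H$ be a cutoff that equals $1$ near $Z^H$ and is supported within distance $a\delta^5$ of it. Put

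$$u=1-(1-u^\sigma)(1-u^H).$$

Then $u=1$ near $Z$ and $\|\nabla u\|\le P$. If $x$ is fixed and $\sigma$ is uniform in $[0,a]^m$, then

$$\Pr\{x\in\operatorname{supp}u^\sigma\}\le2^m(4\delta)^{4m/9}\le e^{-m}. \tag{2.7}$$

The *test* of the wall at $x$ evaluates $\operatorname{res}$ at the points (2.6) for all $t\in\delta^5\mathbb Z\cap[0,1]$. It *fires* if one of the values is at most $3\epsilon_0/4$. The test uses at most $P$ values of $H_0$. By the Lipschitz bounds on $b_i$ and $H$, it fires whenever $x\in\operatorname{supp}u^H$.

**3. The hard equations and their structure.** The unknown $X$ consists of $2k+1$ blocks in $R^m$. There is one block of height $k$, and there are two blocks, labelled $A$ and $B$, at each height $0,\dots,k-1$. A block of height $h$ has weight $r_h=\omega^{k-h}$, and we use the Euclidean norm

$$\|X\|_*^2=\sum r_h^2\|\text{block}\|^2.$$

A *node* is a word of length less than $k$ in the letters $A,B$. Its height is $k$ minus its length. The empty word is the root and sits on the block of height $k$. Every other node sits on the block of its height labelled by its last letter. Thus many nodes share a block.

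Each node of height $h$ has two walls. Wall $A$ has scale $\delta$ and wall $B$ has scale $\delta^7$. For both, $I_1$ and $I_2$ are the two halves of $\{d_h+1,\dots,d_{h-1}\}$. Every wall has its own shift. We write $Z_A,u_A$ and $Z_B,u_B$ for their failure sets and cutoffs.

We need the following further cutoffs.

- For $j=1,\dots,5$, the function $\varphi_j(s)$ equals $0$ for $s\le(2j-1)/11$ and $1$ for $s\ge2j/11$. Thus $\varphi_j=1$ near the support of $\varphi_{j+1}$.
- $g_1$ equals $1$ if $\gamma_2\le0.2\delta^6$ and $0$ if $\gamma_2\ge0.4\delta^6$.
- $g_2$ equals $1$ if $\gamma_2\le0.6\delta^6$ and $0$ if $\gamma_2\ge0.8\delta^6$.
- $\zeta_h$ equals $1$ on $T_{d_h}(\tau)$ and is supported in $T_{d_h}^+(\tau)$, with $\|\nabla\zeta_h\|\le P/\tau$.

***Algorithm* 3.1** (Action of a node of height $h$)**.**

***Step* 0.** Take the node's block $x$, the two blocks $z^A,z^B$ of height $h-1$, and an *activity* $s\in[0,1]$.

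***Step* 1.** Apply wall $A$ to $(x,z^A)$ with gate $\varphi_3(s)$. Denote the resulting value of $x$ by $y$.

***Step* 2.** Apply wall $B$ to $(x,z^B)$ with gate $\varphi_5(s)g_1(x)$.

***Step* 3.** Set $x:=\Theta_h(x)$.

***Step* 4.** For $J=A$ and then for $J=B$, set

(a) $x:=x-\omega G_JRS^{d_h}(z^J)$, where $G_A=\varphi_2(s)$ and $G_B=\varphi_4(s)g_2(\Theta_h^{-1}(x))$;

(b) $z^J:=K_{d_h,\tau}(z^J)$;

(c) $z^J:=z^J+(\theta/\omega)\varphi_1(s)\zeta_h(z^J)RS^{d_h}(x)$.

Step 2 moves $x$ by $\lesssim\delta^7$. Step 4(a) moves $\Theta_h^{-1}(x)$ by at most $P\omega\tau/\theta=P\eta$. Hence

$$\text{every argument of }g_1\text{ and }g_2\text{ lies within }\delta^6/100\text{ of }y. \tag{3.1}$$

Call a block $z$ of height $h$ *clean* if

$$\operatorname{dist}(z,\Sigma)\le\delta^4\quad\text{and}\quad\|\xi^{d_h}(z)\|\le\tau/2.$$

**Lemma 3.1.** *For fixed $s$, each update in Algorithm 3.1 is a diffeomorphism. The updates and their inverses have first derivatives, in the blocks and in $s$, bounded by $\Lambda$. In Steps 1 and 2 they are bounded by $P$. If $s=1$, and either the initial $x\notin Z_A$ or $y\notin Z_B$, then the final $x$ is clean.*

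**Proof.** Apart from $\Theta_h$ and $K_{d_h,\tau}$, each update adds to one block a function that is $\frac12$-Lipschitz in that block. Indeed, the relevant Lipschitz constants are:

- at most $1/50$ for the updates of $z$ in (2.5);
- $0$ for the updates of $x$ in Step 1;
- $\lesssim\delta^7/\delta^6$ for the updates of $x$ in Step 2;
- at most $P\omega\tau/\theta=P\eta$ in Step 4(a);
- at most $P\theta/\omega=P\eta$ in Step 4(c).

Together with (2.2), this proves the bounds.

Let $s=1$. If $x\notin Z_A$, then $\gamma_2(y)>\delta^6$ by Lemma 2.5. If $\gamma_2(y)>0.1\delta^6$, then $\gamma_2>\delta^{12}$ after Step 2, by (3.1). In the remaining case we have $y\notin Z_B$, and the gate of wall $B$ equals $1$ throughout. Lemma 2.5 gives the same inequality.

Thus $c(x)$ is within $\sqrt m\,\delta^5$ of $\Sigma$ and lies in the interior of $T_{d_h}(\rho/4)$. After Steps 3 and 4, we have $\operatorname{dist}(x,\Sigma)\lesssim\delta^5$ and $\|\xi^{d_h}(x)\|\le P\theta+P\omega\tau\le\tau/2$.

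Lemma 3.1 is proved.

We now assign an activity to every node, as a function of the input $X$. Let $\Delta_h(u)$ be a cutoff that equals $1$ for $u\le h/(4k)$ and $0$ for $u\ge(h+\frac12)/(4k)$.

The root has activity $1$. For a node $\nu$ of height $i$ whose activity is already defined, let $x_\nu$ be the input value of its block. Let $y_\nu$ be the result of Step 1 applied to $x_\nu$ and to the image under $\Theta_{i-1}$ of the input $A$-block of height $i-1$. The activity of a node of height $h$ is the product, over all its proper ancestors $\nu$, of

$$\begin{cases}\Delta_h(u_A(x_\nu)),&\text{if it lies on side }A\text{ of }\nu,\\ \big[1-\Delta_h(u_A(x_\nu)-\tfrac12)\big]\,\Delta_h(u_B(y_\nu)),&\text{if it lies on side }B\text{ of }\nu.\end{cases} \tag{3.2}$$

The bracket is called an *opening factor*, and the other terms are *closing factors*. The definition of $\Delta_h$ gives two facts about the factors contributed by a fixed ancestor on a fixed side.

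(O) If an opening factor is positive at a point, then those for smaller heights equal $1$ near it.

(C) If a closing factor does not vanish identically near a point, then those for greater heights equal $1$ near it.

The *path* of $X$ starts at the root. At a node $\nu$, it turns to side $A$ if $u_A(x_\nu)<1/2$, and to side $B$ otherwise. By (3.2), all nodes off the path have activity $0$ near $X$.

***Algorithm* 3.2** (The map $\Phi$)**.**

***Step* 1.** Compute the path and the activities from the input $X$.

***Step* 2.** Apply $\Theta_0$ to both blocks of height $0$.

***Step* 3.** For $h=1,\dots,k$, apply Algorithm 3.1 for the path node of height $h$. If $h<k$, apply $\Theta_h$ to the other block of height $h$.

***Step* 4.** Return all blocks as $\Phi(X)$.

A node with activity $0$ only applies $\Theta_h$ to its block and $K_{d_h,\tau}$ to the two blocks below. So the choice of node is immaterial where the path switches, and $\Phi$ is of class $C^\infty$.

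For the path node of height $h$, write $s_h$ for its activity, $x_h$ for its input block, $y_h$ for the result of its Step 1, and $z_h$ for its block just after its own action. Let $J$ be the side to which the path turns there. If $J=B$, then $y_h$ is the $y_\nu$ used in (3.2). We call the node

- *attached* if either $J=A$ and $s_h\in\operatorname{supp}\varphi_2$, or $J=B$, $s_h\in\operatorname{supp}\varphi_4$ and $\gamma_2(y_h)\le0.9\delta^6$;
- *engaged* if either $J=A$ and $s_h\in\operatorname{supp}\varphi_3$, or $J=B$, $s_h\in\operatorname{supp}\varphi_5$ and $\gamma_2(y_h)\le0.5\delta^6$.

An engaged node is attached. Let $\ell$ be the least height at which $s_h$ does not vanish identically near $X$.

**Lemma 3.2.** *The following statements hold for the path node of height $h$.*

(i) *If it is not engaged, then wall $J$ acts as the identity near $X$. If it is not attached, then also $G_J=0$ near $X$. If it is engaged, then $G_J=\varphi_1(s_h)=1$ near $X$.*

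(ii) *If $J=A$, then wall $B$ acts as the identity and $G_B=0$ near $X$.*

(iii) *If it is attached and $h\ge2$, then all opening factors of $s_{h-1}$ equal $1$ near $X$.*

(iv) *If it is attached and $h\ge\ell+2$, then $s_{h-1}=1$ near $X$ and $z_{h-1}$ is clean.*

**Proof.** Statement (i) follows from (3.1) and the definitions of the cutoffs.

If $J=A$, then $x_h\notin Z_A$. Either $s_h\notin\operatorname{supp}\varphi_4$, or $\varphi_3(s_h)=1$ and $\gamma_2(y_h)>\delta^6$ by Lemma 2.5. In both cases (ii) follows.

An attached node has $s_h>0$, so (O) applies to the opening factors contributed by its ancestors. The node itself contributes an opening factor only if $J=B$. In that case $\varphi_3(s_h)=1$ and $\gamma_2(y_h)\le\delta^6$. By Lemma 2.5, $x_h\in Z_A$, so $u_A=1$ near $x_h$. This proves (iii).

If $h-1>\ell$, then the closing factors of $s_{h-1}$ equal $1$ near $X$ by (C). Hence $s_{h-1}=1$ near $X$. The closing factor that the node of height $h-1$ contributes to $s_\ell$ does not vanish identically. So $x_{h-1}\notin Z_A$ or $y_{h-1}\notin Z_B$, and Lemma 3.1 gives (iv).

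Lemma 3.2 is proved.

**4. The condition number.** We now show that the distortions of the $k$ scales do not multiply.

**Theorem 4.1.** *For every $H_0$ and every choice of shifts, all singular values of $D\Phi$ with respect to $\|\cdot\|_*$ lie in $[1/\Lambda,\Lambda]$.*

Fix $X$ and a variation $dX$. A prefix $d$ denotes the resulting first-order variation of a quantity. From (3.2),

$$|ds_h|\le P\sum_{i>h}\big(\|dx_i\|+\|dy_i\|\big), \tag{4.1}$$

where $dy_i$ is needed only if the path turns to side $B$ at height $i$.

We shall use the following observation. Suppose that $z_{h-1}$ is clean. Then $t=0$ near it, and $\chi=1$ near each of its values during the action of the node above. The updates (2.5) change only the components of $\xi$ with indices greater than $d_h$, by at most $\lambda$ each. So the block enters Step 4 in the interior of $T_{d_h}(\tau)$, where $S^{d_h}=\xi^{d_h}$ and $\zeta_h=1$.

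**Lemma 4.1.** *If $\|dX\|_*\le1$, then $\|d\Phi\|_*\le\Lambda$.*

**Proof.** If the path turns to side $B$ at height $i$, then $y_i$ depends only on $x_i$, $s_i$ and the input $A$-block of height $i-1$, with derivatives at most $P$. Thus (4.1) gives

$$\max_hr_h|ds_h|\le P+P\omega\max_hr_h|ds_h|,$$

and so $r_h|ds_h|\le P$ for all $h$.

Blocks off the path, and blocks of height less than $\ell$, are merely mapped by $\Theta_h$ before the node above uses them. Hence Lemma 3.1, applied at most twice, gives $r_h\|dz_h\|\le\Lambda$ for $h\le\ell+1$.

Let $h\ge\ell+2$. If the node is not attached, then $z_h$ does not depend on $z_{h-1}$, and again $r_h\|dz_h\|\le\Lambda$. If it is attached, then $z_{h-1}$ is clean, and $z_h$ depends on it only through $\xi^{d_{h-1}}(z_{h-1})$. Writing $E_{h-1}=r_{h-1}\|d\xi^{d_{h-1}}(z_{h-1})\|$, we obtain

$$r_h\|dz_h\|\le\Lambda(1+E_{h-1}). \tag{4.2}$$

It remains to bound $E_h$ when the node of height $h+1$ is attached. If $h\le\ell+1$, or if the node of height $h$ is not attached, then $E_h\le\Lambda$ by the bounds above. Otherwise, Lemma 3.2(iv) and the proof of Lemma 3.1 give, near $X$,

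$$\xi^{d_h}(z_h)=\theta\,\xi^{d_h}(c(y'))-\omega G_AS^{d_h}(z^A)-\omega G_BS^{d_h}(z^B),$$

where $y'$ is the result of Step 2.

Consider how the right-hand side depends on $\xi^{d_{h-1}}(z_{h-1})$. The first term has derivative at most $P\theta$. The factor $G_J$ does not depend on it: either the node is engaged and $G_J=1$, or wall $J$ is the identity. So the term for side $J$ has derivative at most $\omega$. The term for the other side vanishes if $J=A$, and does not involve $z^B$ if $J=B$. Since $r_{h-1}=\omega r_h$,

$$E_h\le(1+P\eta)E_{h-1}+\Lambda.$$

As $(1+P\eta)^k\le2$, all these $E_h$ are at most $2k\Lambda$. By (4.2), $r_h\|dz_h\|\le\Lambda$ for all $h$. One more application of Lemma 3.1 bounds each output block.

Lemma 4.1 is proved.

Call $q\in R^{d_h}$ *admissible at $z$* if $q=0$, or if $\operatorname{dist}(z,\Sigma)<\rho$ and $|\xi_i(z)|<4\tau$ whenever $q_i\ne0$. In that case (2.1) gives

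$$DS(z)Rq=q. \tag{4.3}$$

**Lemma 4.2.** *Let $h\ge\ell+2$. Suppose that $dz_h=Rq+w$, where $q\in R^{d_h}$ is admissible at $z_h$. Let $v$ be the variation of the two output blocks of height $h-1$. Then*

$$\|dx_h\|+\|dy_h\|\le P\big(\|q\|/\theta+|ds_h|\big)+\Lambda(\|w\|+\|v\|). \tag{4.4}$$

*Moreover, $dz_{h-1}=Rq'+w'$, where $q'\in R^{d_{h-1}}$ is admissible at $z_{h-1}$, $\|w'\|\le\Lambda\|v\|$, and*

$$\omega\|q'\|\le(1+P\eta)\|q\|+P\tau|ds_h|+\Lambda(\|w\|+\|v\|). \tag{4.5}$$

**Proof.** We undo the linearized updates of Algorithm 3.1 in reverse order.

The block $z^J$ is changed only by (2.5) and by Step 4(b), (c). In these updates, regard the vectors $gH(b_i(x))$ and $\varphi_1(s)S^{d_h}(x)$ as controls. Let $w'$ be the variation of $z_{h-1}$ that produces the given output variation when the controls are frozen. Then $\|w'\|\le\Lambda\|v\|$. The remainder comes from the variations of the controls.

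A variation $e$ of the control in Step 4(c) contributes only if the block lies in $T_{d_h}^+(\tau)$. Undoing (c) and then (b), and using (2.2), we get a contribution $Rq''$ with

$$q''\in R^{d_h},\qquad\|q''\|\le(1+P\eta)\|e\|/\omega. \tag{4.6}$$

If the node is not engaged, wall $J$ is the identity. Then this is the only contribution, and it is admissible. If the node is engaged, then $z_{h-1}$ is clean, and the updates (2.5) of $z^J$ are translations along columns of $R$ with indices at most $d_{h-1}$. Every vector of $R^{d_{h-1}}$ is admissible at a clean block. This proves the stated form of $dz_{h-1}$.

By linearity, we may estimate the effects of $(w,v)$, $q$ and $ds_h$ separately. Lemma 3.1 accounts for the effect of $(w,v)$. The estimate (4.6) holds for Step 4(b), (c) on either side.

*Effect of $q$.* Undoing Step 4 gives variations of size at most $P\|q\|/\omega$ in $z^A,z^B$ and at most $P\|q\|$ in $x$. Undoing Steps 3, 2 and 1 then gives the term $P\|q\|/\theta$ in (4.4).

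By Lemma 3.2(ii), the value of $x$ used in Step 4(c) for side $J$ is $z_h$. So (4.3) and (4.6) give $\omega\|q''\|\le(1+P\eta)\|q\|$. If the node is not engaged, then $q'=q''$.

If it is engaged, then $G_J=\varphi_1=\zeta_h=1$, and Step 4(b) multiplies $\xi^{d_h}$ by $\theta$. Hence $q''=-q/\omega$ exactly. The variation of $x$ before Step 4(a) for side $J$ is then

$$Rq+\omega Rq''=0.$$

The variation $Rq''$ of $z^J$ changes neither $t$, nor $\chi$, nor $\xi_{I_1},\xi_{I_2}$. So the controls of wall $J$ do not vary, and again $q'=q''$.

*Effect of $ds_h$.* If $s_h\in[1/11,2/11]$, then $\varphi_2,\dots,\varphi_5$ vanish near $s_h$. In this case $x_h$ and $y_h$ do not vary, and (4.6) gives $\omega\|q'\|\le P\tau|ds_h|$.

Otherwise $\varphi_1$ is locally constant. Undoing Step 4 gives variations at most $P\omega\tau|ds_h|$ in $x$ and at most $P\tau|ds_h|$ in $z^A,z^B$. Since $\omega\tau/\theta=\eta$, undoing Steps 3, 2 and 1 gives variations at most $P|ds_h|$ in all blocks. As $\omega\le\tau$, we obtain (4.4) and (4.5).

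Lemma 4.2 is proved.

**Proof of Theorem 4.1.** Lemma 4.1 gives the upper bound. For the lower bound, suppose that $\|d\Phi\|_*\le1$.

At the root, $dz_k$ is an output variation. Take $q_k=0$ and $w_k=dz_k$. Applying Lemma 4.2 downwards gives $dz_h=Rq_h+w_h$ with $r_h\|w_h\|\le\Lambda$ for all $h\ge\ell+1$. Put

$$Q=\max_{h\ge\ell+1}r_h\|q_h\|,\qquad Y=\max_{h\ge\ell+2}r_h\big(\|dx_h\|+\|dy_h\|\big),$$

where an empty maximum is $0$. By (4.1), $r_h|ds_h|\le P\omega Y$ for $h\ge\ell+1$. Inequalities (4.4) and (4.5) therefore yield

$$Y\le PQ/\theta+P\omega Y+\Lambda,\qquad Q\le2k(P\tau\omega Y+\Lambda).$$

Since $\tau\omega/\theta=\eta$, we get $Q\le P\eta Q+\Lambda$. Hence $Q,Y\le\Lambda$.

Thus $r_h\|dz_h\|$ and $r_h|ds_h|$ are at most $\Lambda$ for $h\ge\ell+1$. Lemma 3.1 bounds the variations of all inputs of these nodes. Then (4.1) bounds $r_\ell|ds_\ell|$, and Lemma 3.1 bounds the inputs of the node of height $\ell$. Below this height, all activities vanish and the blocks do not interact. The remaining input blocks are bounded through $\Theta_h^{-1}$ and $K_{d_h,\tau}^{-1}$. So $\|dX\|_*\le\Lambda$.

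Theorem 4.1 is proved.

**5. The lower bound.** Let $X^*$ have all coordinates equal to $1/2$ in the block of height $k$, and $0$ elsewhere. Define

$$F(X)=\Phi(X)-X^*.$$

If $z_k$ is clean, then at least $5m/9$ of its coordinates are within $\delta^4$ of integers. At $X=0$, the walls move the root block by $\lesssim\delta$, and hence $\|z_k\|\lesssim\delta$. The other output blocks have norm $O(\sqrt m)$ and weights at most $\omega$. Therefore

$$\|F(0)\|_*\le0.51\sqrt m,\qquad\|F(X)\|_*\ge0.37\sqrt m\quad\text{whenever }z_k\text{ is clean}. \tag{5.1}$$

We number the $2^{k+1}-2$ walls recursively. The list of a node $\nu$ consists of the list of $\nu A$, wall $A$ of $\nu$, the list of $\nu B$, and wall $B$ of $\nu$, in this order. For a node of height $1$, it consists of its two walls. Let $\sigma_1,\sigma_2,\dots$ be the corresponding shifts, chosen independently and uniformly.

For $i\ge0$, define $\Phi_i$ by the same formulas as $\Phi$, with three changes:

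- $u^H$ is replaced by $0$ for all walls;
- $u^\sigma$ is replaced by $0$ for the walls numbered above $i$;
- $\sigma_j$ is replaced by $0$ in (2.4) for $j>i+1$.

For fixed $H_0$, the map $\Phi_i$ depends only on $\sigma_1,\dots,\sigma_{i+1}$.

A path *meets* wall $A$ of each of its nodes, with argument $x_h$. It meets wall $B$, with argument $y_h$, at each node where it turns to side $B$. The path of $\Phi_i$ can turn to side $B$ only at a node whose wall $A$ is numbered at most $i$. Consequently, this path, its activities and the arguments of the walls it meets depend only on $X$ and $\sigma_1,\dots,\sigma_i$.

Call $X$ *$i$-lucky* if the path of $\Phi_i$ meets some wall numbered above $i$ at an argument in the support of its original $u^\sigma$. If $X$ is independent of $\sigma_{i+1},\sigma_{i+2},\dots$, given $\sigma_1,\dots,\sigma_i$, then (2.7) gives

$$\Pr\{X\text{ is }i\text{-lucky}\}\le2ke^{-m}. \tag{5.2}$$

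**Lemma 5.1.** *Let $i<2^k$. Suppose that $X$ is not $i$-lucky, and that no test fires for the walls met by the path of $\Phi$. Then $\Phi=\Phi_i$ near $X$, and $z_k$ is clean.*

**Proof.** By induction from the root, $\Phi$ and $\Phi_i$ have the same path at $X$ and the same activities near $X$. For each wall numbered above $i$ that the path meets, $u$ vanishes near its argument.

Suppose that a path node has activity $1$ and that its wall $B$ is numbered above $i$. If $x_h\in Z_A$, then the path turns to side $B$, and $y_h\notin Z_B$. So $z_h$ is clean by Lemma 3.1. In particular, this applies to the root.

It remains to show that the update (2.4) vanishes near $X$ for every wall numbered $j>i+1$. This is clear for nodes off the path. Let the wall belong to the path node of height $h$. If it is wall $A$, then $u_A=0$ near $x_h$, so the path turns to its side. If it is wall $B$ and the path turns to side $A$, Lemma 3.2(ii) applies. By Lemma 3.2(i), we may therefore assume that the path turns to the side of the wall and that the node is engaged.

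We first show that $h\ge2$. Suppose that $h=1$ and note that $j>1$. Then wall $j-1$ is wall $A$ of the node itself, if the path turns to side $B$ there. Otherwise, it is wall $A$ of the last ancestor at which the path turned to side $B$. In either case $j-1\le i$, a contradiction.

By Lemma 3.2(iii), the opening factors of $s_{h-1}$ equal $1$ near $X$. Its closing factors come from walls numbered at least $j$, so they also equal $1$. Thus $s_{h-1}=1$. Wall $B$ of the node of height $h-1$ has number $j-1>i$. Hence $z_{h-1}$ is clean, and $t=0$ near it.

Lemma 5.1 is proved.

**Proof of Theorem 1.1.** Take $k=\lceil c\min\{n^{1/3},\kappa^c\}\rceil$. If $c$ is small and $C$ is large, then $k$ is large, $(2k+1)m\le n$, and the bound $\Lambda$ of Theorem 4.1 satisfies $\Lambda^2\le\kappa$.

Write $F$ in orthonormal coordinates for $\|\cdot\|_*$, extend it by the identity in the remaining coordinates, and multiply it by $\mu\Lambda$. The resulting map satisfies Assumption 1.1. These changes do not depend on $H_0$ or on the shifts, and we suppress them below.

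Suppose that a method as in the theorem makes at most $2^k$ queries. We use it to solve the problem of Lemma 2.1.

Given access to $H_0$, draw the shifts and run the method on $F$. At each query, follow the path from the root and perform the test of each wall met. If a test fires, stop: it provides an $\epsilon_0$-approximate fixed point of $H_0$. Otherwise, every relevant $u^H$ vanishes near its argument. The germ of $F$ is then determined by the shifts and at most $P$ values of $H_0$, and we return it to the method. In total, we use at most $2^kP<2^{2k}\le2^{c_0D}$ values of $H_0$.

To estimate the success probability, consider a reference run with the same random choices, in which the $t$th query is answered by the germ of $\Phi_{t-1}-X^*$. Its $t$th query depends only on the random choices of the method and on $\sigma_1,\dots,\sigma_{t-1}$. By (5.2), with probability at least

$$1-2k\,2^ke^{-m}\ge\frac9{10},$$

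its $t$th query is not $(t-1)$-lucky for any $t\le2^k$.

Suppose that this event occurs and that no test fires. By Lemma 5.1 and induction on $t$, the true run coincides with the reference run, and $z_k$ is clean at every query. By (5.1), every query then satisfies $\|F(X)\|_*>\frac12\|F(0)\|_*$, so the method fails.

The method succeeds with probability at least $2/3$ for every choice of shifts. Therefore a test fires with probability at least $2/3-1/10>1/2$. This holds for every $H_0$, which contradicts Lemma 2.1.

Theorem 1.1 is proved.

**6. Conclusions.** We have shown that bounds on the Jacobian and its inverse do not make smooth nonlinear equations tractable. With a condition number polynomial in $n$, halving the residual takes $2^{\Omega(n^{1/3})}$ queries, even with randomization, exact arithmetic and all derivatives. A derivative-free extension of the kind sought in [16] can therefore have polynomial complexity only under an additional hypothesis, such as symmetry [13] or a bound on the variation of the Jacobian [12]. By [12], the second derivatives of our maps are necessarily very large.

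We do not claim that the exponent $1/3$ is optimal. Our proof also gives no superpolynomial bound when $\kappa$ stays bounded as $n$ grows.

1. *Babichenko Y.* Query complexity of approximate Nash equilibria // J. ACM. – 2016. – **63**, No. 4. – Article 36.
2. *Carmon Y., Duchi J. C., Hinder O., Sidford A.* Lower bounds for finding stationary points I // Math. Program. – 2020. – **184**. – P. 71–120.
3. *Dereziński M., Epperly E. N., Meyer R. A.* The matrix-vector complexity of $Ax=b$ // arXiv:2602.04842. – 2026.
4. *Hirsch M. D., Papadimitriou C. H., Vavasis S. A.* Exponential lower bounds for finding Brouwer fixed points // J. Complexity. – 1989. – **5**. – P. 379–416.
5. *Kashin B. S.* Diameters of some finite-dimensional sets and classes of smooth functions // Izv. Akad. Nauk SSSR. Ser. Mat. – 1977. – **41**. – P. 334–351.
6. *Klee V. L.* Some topological properties of convex sets // Trans. Amer. Math. Soc. – 1955. – **78**. – P. 30–45.
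7. *Kornowski G., Shamir O.* Oracle complexity in nonsmooth nonconvex optimization // J. Mach. Learn. Res. – 2022. – **23**.
8. *La Cruz W., Martínez J. M., Raydan M.* Spectral residual method without gradient information for solving large-scale nonlinear systems of equations // Math. Comput. – 2006. – **75**. – P. 1429–1448.
9. *Li D., Fukushima M.* A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations // SIAM J. Numer. Anal. – 1999. – **37**. – P. 152–172.
10. *McShane E. J.* Extension of range of functions // Bull. Amer. Math. Soc. – 1934. – **40**. – P. 837–842.
11. *Ortega J. M., Rheinboldt W. C.* Iterative solution of nonlinear equations in several variables. – New York: Academic Press, 1970.
12. *Polyak B., Tremba A.* New versions of Newton method: step-size choice, convergence domain and under-determined equations // Optim. Methods and Software. – 2020. – **35**. – P. 1272–1303.
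13. *Su H., Zhang L., Zhao J.* First-order optimization under uniform nondegeneracy: geometry, computation, and information // arXiv:2609.06946. – 2026.
14. *Woodworth B., Srebro N.* Lower bound for randomized first order convex optimization // arXiv:1709.03594. – 2017.
15. *Yudin N., Gasnikov A.* Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems // arXiv:2612.00355. – 2026.
16. *Zhou W.* A globally and R-linearly convergent hybrid HS and PRP method and its inexact version with applications // Ukr. Mat. Zh. – 2015. – **67**.
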